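# The Iteration Complexity of Essentially Cyclic ADMM for Nonconvex Consensus Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The flexible ADMM of Hong, Luo and Razaviyayn converges when every block is updated at least once in any $T$ consecutive iterations, under a condition on the penalty $\rho$ that does not involve $T$. We determine what the period $T$ costs. Consider consensus problems with $K\ge2$ agents whose costs are $L$-smooth and $\mu$-weakly convex, a common penalty $\rho\ge3L$, and an initial gap $\Delta$ per agent. For small $\epsilon$, the worst-case number of iterations needed to bring both the stationarity error and the consensus violation below $\epsilon$ is, up to absolute constants,

$$T\big(\rho+\mu\min\{T,T^*\}\big)\frac{\Delta}{\epsilon^2},\qquad T^*=\frac{K\rho}{(2\rho-(K-2)\mu)_+}.$$

The growth in $T$ is therefore linear if $\rho>(K/2-1)\mu$ and quadratic otherwise. The randomized rule has no such quadratic term. For nonconvex sharing problems we prove a quadratic lower bound at every fixed penalty $\rho>2L$.

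## 1. INTRODUCTION

Suppose that $K$ agents with smooth, possibly nonconvex costs $g_k:\mathbb R^N\to\mathbb R$ wish to solve

$$\min\ f(x):=\sum_{k=1}^Kg_k(x)+h(x)\quad\text{s.t. }x\in X,\tag{1.1}$$

where $h:\mathbb R^N\to\mathbb R$ is convex and $X$ is closed and convex. A server holds $x$. Agent $k$ holds a copy $x_k$ and a multiplier $y_k$ for the constraint $x_k=x$. With a common penalty $\rho>0$, the augmented Lagrangian is

$$\mathcal L(\{x_k\},x;y)=h(x)+\sum_{k=1}^K\Big(g_k(x_k)+\langle y_k,x_k-x\rangle+\frac\rho2\|x_k-x\|^2\Big).\tag{1.2}$$

Hong, Luo and Razaviyayn [1] proposed the method below, in which index $0$ stands for the server.

> **Algorithm 1. The flexible ADMM for problem (1.1)**
>
> Iteration $t\ge1$ uses an index set $\mathcal C^t\subseteq\{0,\dots,K\}$.
>
> If $0\in\mathcal C^t$, set $x^t=\arg\min_{x\in X}\mathcal L(\{x_k^{t-1}\},x;y^{t-1})$.
>
> Then each agent $k\in\mathcal C^t$ sets
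> $$x_k^t=\arg\min_z\ g_k(z)+\langle y_k^{t-1},z\rangle+\tfrac\rho2\|z-x^t\|^2,\qquad y_k^t=y_k^{t-1}+\rho(x_k^t-x^t).$$
> All other variables keep their values.

They consider two rules for choosing $\mathcal C^t$.

1. *Randomized rule.* Given the past, each index belongs to $\mathcal C^t$ with probability at least $p_{\min}>0$.
2. *Period-$T$ essentially cyclic (EC) rule.* Any $T$ consecutive index sets cover $\{0,\dots,K\}$.

One penalty condition, free of $T$, $p_{\min}$ and $K$, makes every limit point stationary under the EC rule, and almost surely under the randomized rule [1, Theorem 2.1]. That theorem does not show how much a long period slows the method, or whether a larger penalty can compensate.

The journal version of [1] bounds the iteration complexity for $T=1$ [2, Theorem 2.5]. The usual treatment of longer periods bounds the drift over a period by the sum of its steps; see [3] for the closely related Finito/MISO method. For Algorithm 1 this argument gives $O(\rho T^2\Delta/\epsilon^2)$ iterations. Nonconvex asynchronous variants, which also allow stale information, are analyzed in [4–6] with parameters that depend on a delay bound. For convex problems, [7, 8] give methods with delay-independent parameters, and [7] obtains delay-independent rates by counting epochs. We know of no earlier matching bounds in $T$ for nonconvex ADMM.

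In this paper we find the worst-case complexity of Algorithm 1 under the EC rule. For $\rho\ge3L$ and small $\epsilon$, our upper and lower bounds differ by an absolute constant. The quadratic term is proportional to the negative curvature $\mu$ of the costs, and for large $T$ it survives exactly when $\rho\le(K/2-1)\mu$. This identifies the best penalty for a given period, up to constants, and separates the two rules of [1]. Section 2 states these results. Section 3 shows that the sharing problem has no such threshold. Section 4 contains the proofs.

## 2. THE NONCONVEX CONSENSUS PROBLEM

We work with $K\ge2$ and the following assumption.

**Assumption A.**

- **A1.** Each $\nabla g_k$ is $L$-Lipschitz and each $g_k+\frac\mu2\|\cdot\|^2$ is convex, where $L>0$ and $0\le\mu\le L$.
- **A2.** $\beta:=\dfrac{\rho(\rho-\mu)-2L^2}{2\rho^2}>0$.
- **A3.** $f$ is bounded below on $X$.
- **A4.** $x^0\in X$ and $y_k^0=-\nabla g_k(x_k^0)$ for all $k$.

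Some remarks on these conditions follow.

- A1–A3 are the conditions of [1] for a common penalty, with $\rho-\mu$ as the strong convexity modulus of the agents' subproblems. One may always take $\mu=L$.
- A2 implies $\rho>L+\mu\ge2\mu$. If $\rho\ge3L$, then $\beta\ge2/9$.
- A4 holds automatically once every index has been updated.

Let $\operatorname{prox}(z)=\arg\min_{x\in X}h(x)+\frac{K\rho}2\|x-z\|^2$. We define the *residual* $r^t\ge0$ by

$$(r^t)^2=\rho^2\Big\|x^t-\operatorname{prox}\Big(x^t-\frac1{K\rho}\sum_k\nabla g_k(x^t)\Big)\Big\|^2+\frac{\rho^2}K\sum_k\|x_k^t-x^t\|^2.\tag{2.1}$$

Like the measure in [2], it combines a proximal gradient with the consensus violation. It vanishes exactly at the stationary solutions. When $h=0$ and $X=\mathbb R^N$, its first term is $\|\nabla f(x^t)/K\|^2$.

Write $\mathcal L^t$ for the value of (1.2) after iteration $t$, and call $(\mathcal L^0-\inf_Xf)/K$ the *initial gap*. Fix $K,L,\mu,\rho,T,\Delta$ and $\epsilon$. The *worst-case complexity* $\mathcal N$ is the supremum of $\min\{t\ge0:r^t\le\epsilon\}$ over all period-$T$ EC schedules and all problems and initial points, in any dimension, that satisfy Assumption A and have initial gap at most $\Delta$.

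We divide a schedule into *rounds*, in the manner of the epochs of [7]. Set $t_0=0$, and let $t_j$ be the first time by which every index has been updated after $t_{j-1}$. Round $j$ has length $T_j=t_j-t_{j-1}$. Finally, put

$$T^*=\frac{K\rho}{(2\rho-(K-2)\mu)_+}\in[K/2,\infty].$$

We can now state the main result. Its key step bounds how far the server can drift while some agents are idle, however long they wait.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold under Assumption A.*

1. *If the initial gap is at most $\Delta$ and every index is updated infinitely often, then*
$$\sum_{j\ge1}\frac{(r^{t_j})^2}{\rho+\mu\min\{T_j,T^*\}}\le\frac{C\Delta}\beta.\tag{2.2}$$
2. *For every $T\ge1$ and $0<\epsilon^2\le c\rho\Delta$,*
$$c\,T\big(\rho+\mu\min\{T,T^*\}\big)\frac\Delta{\epsilon^2}\ \le\ \mathcal N\ \le\ \frac C\beta\,T\big(\rho+\mu\min\{T,T^*\}\big)\frac\Delta{\epsilon^2}.\tag{2.3}$$
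*The lower bound already holds for problems in dimension at most two, with $h=0$ and $X$ a box.*

Thus $\mathcal N$ grows linearly as $T\to\infty$ if $\rho>(K/2-1)\mu$, and quadratically if $\rho\le(K/2-1)\mu$. For example, take $K=10$ and $\mu=L$. Then A2 admits every $\rho>2L$, but the growth is linear only for $\rho>4L$.

If $\rho\ge\max\{3L,K\mu\}$, then $\mu T^*\le\rho$. In that case a round of any length and in any order has the same worst-case guarantee as one iteration of the classical ADMM, up to an absolute constant. For convex costs this covers every $\rho\ge3L$.

The following corollary optimizes the penalty.

**Corollary 2.1.** *If $0<\epsilon^2\le cL\Delta$, then $\inf_{\rho\ge3L}\mathcal N$ lies within absolute constant factors of*

$$T\big(L+\mu\min\{T,K\}\big)\Delta/\epsilon^2.$$

*This order is attained by $\rho=3L$ when $T\le K$, and by $\rho=3L+K\mu$ when $T>K$.*

Indeed, $T^*\ge K/2$ always holds, and $T^*\le K$ when $\rho\ge K\mu$. Substituting these bounds in (2.3) gives the corollary.

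For comparison, a quantitative form of the supermartingale argument in [2] gives the following bound for the other rule.

**Proposition 2.1.** *Under Assumption A and the randomized rule, with initial gap at most $\Delta$, the first time at which $r^t\le\epsilon$ has expectation at most $C\rho\Delta/(\beta p_{\min}\epsilon^2)$, for an absolute constant $C$.*

With $p_{\min}=1/T$, this is the upper bound in (2.3) without the term containing $\mu$.

**Remark 2.1.** The upper bounds control both parts of (2.1). The term containing $\mu$ in the lower bound comes from the consensus violation. We do not claim that lower bound for the proximal gradient alone.

## 3. THE NONCONVEX SHARING PROBLEM

The second family in [1] is $\min\sum_kg_k(s_k)+\ell(\sum_kA_ks_k)$ subject to $s_k\in X_k$. We need only the case of three scalar blocks, $g_k=0$ and $[A_1\ A_2\ A_3]=I$. Its reformulation is

$$\min\ \ell(x)\quad\text{s.t. }x=s,\quad s\in X:=X_1\times X_2\times X_3.\tag{3.1}$$

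Start from $x^0=s^0$ and $y^0=-\nabla\ell(x^0)$. The identity $y=-\nabla\ell(x)$ is then preserved, and [1, Algorithm 3] takes the following form.

> **Algorithm 2. The flexible ADMM for problem (3.1)**
>
> For each block $k\in\mathcal C^t$, replace $s_k$ by the projection of $[x-\nabla\ell(x)/\rho]_k$ onto $X_k$.
>
> Then, if $0\in\mathcal C^t$, replace $x$ by the solution $x^+$ of $\rho x^++\nabla\ell(x^+)=\rho s+\nabla\ell(x)$.

If $\nabla\ell$ is $L$-Lipschitz, $\rho>2L$ and the $X_k$ are compact intervals, then Assumption B of [1] holds. In contrast with the consensus problem, no fixed penalty in this range makes the dependence on $T$ linear.

**Theorem 3.1.** *Let $\rho>2L>0$. There are $c',T_0>0$, depending only on $\rho/L$, with the following property. For all $T\ge T_0$ and $0<\epsilon^2\le c'\rho\Delta$, there exist a quadratic $\ell$ with $L$-Lipschitz gradient, compact intervals $X_k$, a point $s^0\in X$ with $\ell(s^0)-\min_X\ell\le\Delta$, and a period-$T$ EC schedule such that*

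$$\rho\,\big\|s^t-\operatorname{proj}_X\big(s^t-\nabla\ell(s^t)/\rho\big)\big\|>\epsilon\qquad\text{for all }t\le c'T^2\rho\Delta/\epsilon^2.$$

## 4. PROOFS

Dividing all functions and multipliers by $\rho$ leaves the primal iterates unchanged and divides $L,\mu,\Delta,\epsilon$ and $r^t$ by $\rho$. We therefore take **$\rho=1$** throughout. Under Assumption A we then have $L+\mu<1$ and $\mu<1/2$.

We also use *dilation* by a factor $\varkappa>0$, which replaces each function $\varphi$ by $\varkappa^2\varphi(\cdot/\varkappa)$ and $X$ by $\varkappa X$. It preserves $L$ and $\mu$, multiplies iterates and residuals by $\varkappa$, and multiplies the initial gap by $\varkappa^2$.

### 4.1. Basic estimates

Put $e_0^t=\|x^t-x^{t-1}\|$ and $e_k^t=\|x_k^t-x_k^{t-1}\|$. For an interval of iterations $I=(a,b]$, define

$$\mathcal E(I)=\sum_{t\in I}\Big(K(e_0^t)^2+\sum_{k=1}^K(e_k^t)^2\Big),\qquad D(I)=\operatorname{diam}\{x^a,\dots,x^b\}.$$

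The agents' optimality conditions and A4 give $y_k^t=-\nabla g_k(x_k^t)$ for all $t$.

We first recall the descent estimate of [2, Lemmas 2.2 and 2.3]. By strong convexity, a server update lowers $\mathcal L$ by at least $\frac K2(e_0^t)^2$, and the primal update of agent $k$ lowers it by at least $\frac{1-\mu}2(e_k^t)^2$. The dual update raises it by $\|y_k^t-y_k^{t-1}\|^2\le L^2(e_k^t)^2$. Also $\mathcal L^t\ge f(x^t)$, because $L\le1$. Hence, for any schedule,

$$\mathcal E((0,\infty))\le K\Delta/\beta.\tag{4.1}$$

*The server.* Let $R_k(z)=z-\nabla g_k(z)$ and $\Pi^t=\operatorname{prox}\big(\frac1K\sum_kR_k(x_k^t)\big)$. A server update sets $x^t=\Pi^{t-1}$. The map $R_k$ is the gradient of the convex function $\psi_k=\frac12\|\cdot\|^2-g_k$, and $\frac{1+\mu}2\|\cdot\|^2-\psi_k$ is convex. So $R_k$ is $(1+\mu)$-Lipschitz. Since prox is nonexpansive,

$$K\|\Pi^t-\Pi^s\|\le(1+\mu)\sum_k\|x_k^t-x_k^s\|.\tag{4.2}$$

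In the same way, $\Pi^t$ is within $\frac{1+\mu}K\sum_k\|x_k^t-x^t\|$ of the proximal point in (2.1). Therefore

$$K(r^t)^2\le6Q^t,\qquad Q^t:=K\|x^t-\Pi^t\|^2+\sum_k\|x_k^t-x^t\|^2.\tag{4.3}$$

*The agents.* An update of agent $k$ at time $t$ is the unique solution of

$$x_k^t+\nabla g_k(x_k^t)=x^t+\nabla g_k(x_k^{t-1}).\tag{4.4}$$

At such a time,

$$\|x_k^t-x^t\|\le e_k^t,\qquad\|x_k^{t-1}-x^t\|\le2e_k^t.\tag{4.5}$$

Subtracting $x^t+\nabla g_k(x^t)$ from (4.4) and using strong monotonicity gives

$$(1-\mu)\|x_k^t-x^t\|\le L\|x_k^{t-1}-x^t\|.$$

So an update never moves an agent farther from the server. This yields the following fact.

**(F)** *Suppose $x^s=\dots=x^t=z$, and let $p$ be the first of the iterations $s,\dots,t$ in which agent $k$ is updated. Then $x_k^{s-1}$ and $x_k^t$ both lie within $2e_k^p$ of $z$.*

### 4.2. The drift of the server

For a sequence $\tau$, write $\tau[i,j]=\tau_i+\dots+\tau_j$, an empty sum being zero. The first lemma is a leaky-bucket argument.

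**Lemma 4.1.** *Let $\alpha_k^i\ge0$ for $1\le i\le n$ and $1\le k\le K$. Put $B=\sum_{i,k}(\alpha_k^i)^2$, and let $\Lambda>0$. There are $\tau_1,\dots,\tau_n\ge0$ with $\tau[1,n]\le B/(2\Lambda)$ and*

$$\sum_{q\le j}\sum_k\big(\alpha_k^q-\tau[q,j]\big)_+\le\Lambda\qquad\text{for every }j.\tag{4.6}$$

*Proof.* For $j=1,\dots,n$ in turn, let $\tau_j$ be the least nonnegative number for which (4.6) holds. Put $V_0=0$ and $V_j=\frac12\sum_{q\le j}\sum_k(\alpha_k^q-\tau[q,j])_+^2$.

As a function of $\tau_j$, the quantity $V_j$ starts at $V_{j-1}+\frac12\sum_k(\alpha_k^j)^2$. Its derivative is minus the left side of (4.6), so it is below $-\Lambda$ until the chosen value of $\tau_j$ is reached. Thus

$$V_j\le V_{j-1}+\tfrac12\sum_k(\alpha_k^j)^2-\Lambda\tau_j.$$

Sum over $j$ and use $V_n\ge0$. ∎

The next lemma refines the maximum-norm contraction arguments used for asynchronous iterations [9]. Lemma 4.1 is what makes its constant independent of $K$.

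**Lemma 4.2.** *Suppose that at least $m$ agents are not updated during $I$, and that $\theta_m:=m-(K-m)\mu>0$. Then*

$$D(I)\le9\sqrt{\mathcal E(I)/\theta_m}.$$

*Proof.* If the server is not updated in $I=(a,b]$, then $D(I)=0$. Otherwise let $s_1<\dots<s_{n+1}$ be its update times in $I$, and put $z_i=x^{s_i}$. For $i\le n$, call the iterations $s_i,\dots,s_{i+1}-1$ *stage $i$*.

If the first update of agent $k$ in stage $i$ occurs at time $t$, put $\alpha_k^i=2e_k^t+\|z_{i+1}-z_i\|$. If the agent is not updated in that stage, put $\alpha_k^i=0$. By (F), an agent updated in stage $i$ begins and ends the stage within $\alpha_k^i$ of both $z_i$ and $z_{i+1}$. By Cauchy–Schwarz, $B=\sum(\alpha_k^i)^2\le5\mathcal E(I)$.

Fix $\Lambda>0$ and take $\tau$ from Lemma 4.1. The same lemma with time reversed gives $\tau'\ge0$ with $\tau'[1,n]\le B/(2\Lambda)$ and

$$\sum_{p\ge i}\sum_k\big(\alpha_k^p-\tau'[i,p]\big)_+\le\Lambda\qquad\text{for every }i.\tag{4.7}$$

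Let $w=\tau+\tau'$ and

$$W=\max_{1\le i\le j+1\le n+1}\big(\|z_{j+1}-z_i\|-w[i,j]\big)\ge0.$$

We claim that $W\le3\Lambda/\theta_m$. We may assume $W>0$. Take a maximizing pair, which has $i\le j$, and put $d=\|z_{j+1}-z_i\|=W+w[i,j]$.

Consider an agent $k$ that is updated during stages $i,\dots,j$, first in stage $p$ and last in stage $q$. Let $d_k=\|x_k^{s_{j+1}-1}-x_k^{s_i-1}\|$.

- If $p<q$, then $d_k\le\alpha_k^p+\|z_q-z_{p+1}\|+\alpha_k^q$. By the definition of $W$,
$$\|z_q-z_{p+1}\|\le W+w[p+1,q-1]=d-w[i,p]-w[q,j].$$
- If $p=q$, then $d_k\le\alpha_k^p+\alpha_k^q$, while $d\ge w[i,j]\ge\tau'[i,p]+\tau[q,j]$.

In both cases

$$d_k\le d+\big(\alpha_k^p-\tau'[i,p]\big)+\big(\alpha_k^q-\tau[q,j]\big).$$

At most $K-m$ agents are updated, and the others do not move. So (4.2), (4.6) and (4.7) give

$$Kd\le(1+\mu)\big((K-m)d+2\Lambda\big).$$

Hence $\theta_md\le3\Lambda$. Since $W\le d$, the claim follows.

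Consequently $\operatorname{diam}\{z_i\}\le W+w[1,n]\le3\Lambda/\theta_m+B/\Lambda$. Taking the infimum over $\Lambda$ bounds this diameter by $2\sqrt{3B/\theta_m}\le8\sqrt{\mathcal E(I)/\theta_m}$. Finally, $\|z_1-x^a\|\le\sqrt{\mathcal E(I)/K}$ and $\theta_m\le K$. ∎

### 4.3. The upper bounds

Fix a round $I=(t_{j-1},b]$ with $b=t_j$. Write $\mathcal E=\mathcal E(I)$ and $M=\min\{T_j,T^*\}$. We show that

$$Q^b\le C_1(1+\mu M)\,\mathcal E\tag{4.8}$$

for an absolute constant $C_1$.

*The server term.* Let $s\in I$ be the last update time of the server, so that $x^b=\Pi^{s-1}$. By (F), an agent whose first update in $[s,b]$ is at time $p$ satisfies $\|x_k^b-x_k^{s-1}\|\le4e_k^p$. Then (4.2) and Cauchy–Schwarz give $K\|x^b-\Pi^b\|^2\le36\mathcal E$.

*The consensus term.* Number the agents so that their last update times in $I$ satisfy $q_1\le\dots\le q_K$. Agents $1,\dots,k$ are then idle during $(q_k,b]$. By (4.5),

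$$\sum_k\|x_k^b-x^b\|^2\le2\mathcal E+2\sum_k\|x^{q_k}-x^b\|^2.\tag{4.9}$$

We split the last sum at $k=4K\mu$.

For the terms with $k<4K\mu$ we use the bound

$$D((q_1,b])\le10\sqrt{M\mathcal E/K}.\tag{4.10}$$

Cauchy–Schwarz gives $D((q_1,b])\le\sqrt{T_j\mathcal E/K}$. It remains to consider $T^*=K/\theta_2<\infty$ and $q_1<b$. By the definition of a round, some index is updated in $I$ for the first time at $b$. This index is not agent 1, because $q_1<b$. So during $(q_1,b-1]$ either the server is idle or two agents are idle. In either case $D((q_1,b-1])\le9\sqrt{\mathcal E/\theta_2}$, by Lemma 4.2. Adding $e_0^b\le\sqrt{\mathcal E/K}$ proves (4.10). The terms with $k<4K\mu$ therefore sum to at most $400\mu M\mathcal E$.

For the other terms, put $q_k=b$ for $k>K$ and $J_l=(q_{2^l},q_{2^{l+1}}]$ for $1\le2^l\le K$. Let $k\ge4K\mu$ and $2^i\le k<2^{i+1}$. For $l\ge i$, at least $2^l$ agents are idle during $J_l$, and $\theta_{2^l}\ge2^l-K\mu\ge2^{l-1}$. By Lemma 4.2,

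$$\|x^{q_k}-x^b\|\le\sum_{l\ge i}D(J_l)\le13\sum_{l\ge i}2^{-l/2}\sqrt{\mathcal E(J_l)}.$$

At most $2^i$ values of $k$ correspond to each $i$, and the intervals $J_l$ are disjoint. By Young's convolution inequality, these terms of (4.9) sum to at most

$$169\sum_i\Big(\sum_{l\ge i}2^{-(l-i)/2}\sqrt{\mathcal E(J_l)}\Big)^2\le\frac{169\,\mathcal E}{(1-2^{-1/2})^2}.$$

This proves (4.8).

Summing (4.8) over the rounds, and using (4.3) and (4.1), gives (2.2). Under the period-$T$ EC rule we have $T_j\le T$. So at most $C(1+\mu\min\{T,T^*\})\Delta/(\beta\epsilon^2)$ rounds end with residual above $\epsilon$. Since $\epsilon^2\le c\Delta$, one further round can be absorbed in the constant. This gives the upper bound in (2.3). ∎

*Proof of Proposition 2.1.* If agent $k$ belongs to $\mathcal C^t$, then (4.5) gives

$$\|x_k^{t-1}-x^{t-1}\|^2\le(2e_k^t+e_0^t)^2\le5\big((e_k^t)^2+(e_0^t)^2\big).$$

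If $0\in\mathcal C^t$, then $\|x^{t-1}-\Pi^{t-1}\|=e_0^t$. So the terms of $Q^{t-1}$ that belong to selected indices sum to at most $6\mathcal E(\{t\})$. Taking expectations gives $p_{\min}\mathbb E\,Q^{t-1}\le6\,\mathbb E\,\mathcal E(\{t\})$. By (4.1) and (4.3),

$$\mathbb E\sum_{t\ge0}(r^t)^2\le\frac{36\Delta}{\beta p_{\min}}.$$

Every time before the first one with $r^t\le\epsilon$ contributes more than $\epsilon^2$ to this sum. ∎

### 4.4. The lower bound in Theorem 2.1

Put $M=\min\{T,T^*\}$. All constants in this subsection, including those in $O(\cdot)$, are absolute.

First take $g_k(x)=-2\epsilon x$, $h=0$ and $X=[0,\Delta/(2\epsilon)]$, and start all primal variables at $0$. Update every index at the multiples of $T$, and only the server at other times. The initial gap is $\Delta$, and $x^t\le2\epsilon(t/T+1)$. So $r^t\ge2\epsilon$ for $t\le T(\Delta/(4\epsilon^2)-2)$. This proves the lower bound when $\mu M<3000$.

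Assume from now on that $\mu M\ge3000$. We work in the $(u,v)$-plane with $h=0$. Two groups of *slow* agents sit at $u=\pm a$. Their pull on the server is almost cancelled by the negative curvature of the remaining, *fast*, agents. A weak force can therefore carry the server back and forth between the groups. Each group is updated only when the server reaches it, so the groups stay apart. A gentle slope in $v$ supplies the decrease of $\mathcal L$.

**Step 1: parameters.** Take $m=2\lceil K\mu/8\rceil$ slow agents, and put $\sigma=m/K\ge\mu/4$. Then

$$\sigma-(1-\sigma)\mu\le1/M.\tag{4.11}$$

For $m=2$ the left side is $\theta_2/K\le1/T^*$. For $m>2$ we have $K\mu>8$, so $\sigma\le\mu/2$ and the left side is negative. Since $1/M\le\mu/2$, (4.11) gives $\sigma\le\frac{3\mu}{2(1+\mu)}\le\min\{\frac32\mu,\frac12\}$. Define

$$H=\lfloor M/8\rfloor,\qquad\nu=\min\Big\{\mu-\frac1M,\ \frac\sigma{1-\sigma}\Big\},\qquad\eta=\frac{\sigma-(1-\sigma)\nu}{1-\nu}.$$

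Then $0<\nu<\frac12$ and $0\le\eta\le4/M$. Moreover

$$H\ge\max\{640,M/16\},\qquad H\sigma\ge12,\qquad H\eta\le\tfrac12,\qquad\tfrac14\le1-\sigma-\eta\le1.$$

Let $\delta=\sqrt{A/(H\mu)}$, where the absolute constant $A$ is chosen in Step 3.

**Step 2: the path of the fast agents.** Put $\bar v=\delta/(1-(1-\sigma)^H)\in[\delta,2\delta]$. Define $v^t$ for $t\in\mathbb Z$ by

$$v^t=\bar v\big(1-(1-\sigma)^t\big)\quad(0\le t\le H),\qquad v^{t+H}=v^t+\delta.$$

Fix a smooth function $\omega:\mathbb R\to[-1,1]$ with $\omega(z+1)=-\omega(z)$ and $\omega=1$ on $[\frac12,1]$. Put $\phi(v)=\omega(v/\delta)/H$ and $p^t=\phi(v^t)$. Then $p^{t+H}=-p^t$ and $p^0=-1/H$. The recursion

$$\zeta^t=(1-\eta)\zeta^{t-1}-(1-\sigma-\eta)p^{t-1}\tag{4.12}$$

has a solution with $\zeta^{t+H}=-\zeta^t$, namely the one with

$$\zeta^0=\frac{1-\sigma-\eta}{1+(1-\eta)^H}\sum_{t=0}^{H-1}(1-\eta)^{H-1-t}p^t.$$

The weights in this sum lie in $[\frac12,1]$. For $1/\sigma\le t\le H$ we have $v^t\in[\delta/2,\delta]$, so $p^t=1/H$. At most $2/\sigma\le H/6$ terms are not of this kind. The sum therefore lies between $\frac56\cdot\frac12-\frac16=\frac14$ and $1$, and so $\frac1{32}\le\zeta^0\le1$. By (4.12), $|\zeta^t|\le2$ and $|\zeta^t-\zeta^{t-1}|\le2/H$ for all $t$.

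Define

$$u^t=\frac{\zeta^t-p^t}{1-\nu},\qquad\xi^t=u^{t-1}+\zeta^t-\zeta^{t-1},\qquad a=-\xi^H.\tag{4.13}$$

Both $u^t$ and $\xi^t$ change sign when $t$ increases by $H$. The preceding bounds give

$$|u^t|\le5,\qquad|u^t-u^{t-1}|\le\frac8H,\qquad|\xi^t|\le6,\qquad a\ge u^0-\frac{10}H\ge\frac1{64}.\tag{4.14}$$

**Step 3: the costs.** Fix a bounded smooth function $\chi$ with $\chi(u)=u$ on $[-6,6]$, $|\chi'|\le1$ and $|\chi''|\le1/32$. Let $F(0)=0$, and let $F'$ interpolate the values $F'(v^t)=u^t\phi'(v^t)$ linearly between consecutive points $v^t$. Put

$$\Psi(u,v)=\chi(u)\phi(v)-F(v),\qquad\text{so that}\qquad\nabla\Psi(u^t,v^t)=(p^t,0).$$

We have $|F'|=O(1/(H\delta))$, and $F'$ has period $\delta$. To bound its slope on $[v^{t-1},v^t]$ for $1\le t\le H$, distinguish two cases. If $v^{t-1}\ge\delta/2$, the slope is zero. Otherwise $v^t-v^{t-1}=\sigma(\bar v-v^{t-1})\ge\sigma\delta/2$, and by (4.14) the slope has absolute value at most

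$$5\|\phi''\|_\infty+\frac{16\|\phi'\|_\infty}{H\sigma\delta}=O\Big(\frac1{H\delta^2}\Big).$$

Thus $\nabla\Psi$ is Lipschitz. Almost everywhere, with constants that do not depend on $A$,

$$|\Psi_{uu}|\le\frac1{32H}\le\frac1{2M},\qquad\Psi_{uv}^2=O\Big(\frac\mu{AM}\Big),\qquad|\Psi_{vv}|=O\Big(\frac\mu A\Big).$$

Choose $A$ so large that $\Psi_{uv}^2\le\frac1{2M}\cdot\frac\mu2$ and $|\Psi_{vv}|\le\frac\mu2$. Then $\pm\nabla^2\Psi\preceq\operatorname{diag}(1/M,\mu)$.

With $\gamma=\sigma(\bar v+\delta/2)$, set

$$g_k=-\gamma v\quad\text{(slow agents)},\qquad g_k=-\gamma v-\tfrac\nu2u^2+\Psi(u,v)\quad\text{(fast agents)}.$$

Since $\nu+1/M\le\mu$, every $\nabla g_k$ is $\mu$-Lipschitz. So A1 holds.

**Step 4: the run.** Let $n$ be a positive even integer, and let $X=[-6,6]\times[0,n\delta]$. Start the server and the fast agents at $(u^0,0)$. Start half of the slow agents at $(-a,-\delta)$ and the other half at $(a,0)$. Choose the multipliers as in A4.

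Update the server and the fast agents in every iteration. Update the first slow group at the odd multiples of $H$, and the second at the even multiples. We claim that, for $1\le t\le nH$, the server is at $(\xi^t,v^t)$ and the fast agents are at $(u^t,v^t)$.

Let $1\le t\le H$, and suppose that the fast agents are at $(u^{t-1},v^{t-1})$. The average of the points $R_k(x_k^{t-1})$ has coordinates

$$(1-\sigma)\big((1+\nu)u^{t-1}-p^{t-1}\big)=\xi^t,\qquad(1-\sigma)v^{t-1}-\tfrac{\sigma\delta}2+\gamma=v^t.$$

The first identity follows from (4.12), (4.13) and the definition of $\eta$. This point lies in $X$, so it is $x^t$. Next, (4.13) gives

$$(1-\nu)u^t+p^t=\xi^t-\nu u^{t-1}+p^{t-1}.$$

Hence $(u^t,v^t)$ solves (4.4) for a fast agent.

A slow agent has a linear cost, so its update copies the server. At time $H$ the first group therefore moves to $(-a,\delta)$. The agents' configuration is now the initial one, reflected in $u$ and translated by $\delta$ in $v$, with the two groups exchanged. The same computation applies to each later block of $H$ iterations. This proves the claim.

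In particular the slow agents stay at $u=\pm a$. Wherever the server is, we get

$$(r^t)^2\ge\sigma a^2\ge2^{-14}\mu\qquad(0\le t\le nH).\tag{4.15}$$

**Step 5: counting.** On $X$ we have $\nu u^2=O(\mu)$, $|\chi\phi|\le6/H=O(\mu)$ and $|F|=O(n/H)$. Also $|\gamma v|\le\frac52\sigma\delta^2n=O(n/H)$. So $|f|/K=O(\mu+n/H)$ on $X$. Furthermore,

$$\frac{\mathcal L^0-f(x^0)}K=\frac1{2K}\sum_k\|x_k^0-x^0\|^2=O\big(\sigma(1+\delta^2)\big)=O(\mu).$$

Dilate the problem with $\varkappa^2=2^{15}\epsilon^2/\mu$. By (4.15) the residual now exceeds $\epsilon$, and the initial gap is at most $C_2\epsilon^2(1+n/(H\mu))$ for an absolute constant $C_2$. Suppose $\Delta\ge2C_2\epsilon^2$, and take

$$n=2\lfloor H\mu\Delta/(4C_2\epsilon^2)\rfloor.$$

The initial gap is then at most $\Delta$. Since $H\mu\ge2$, we have $n/2\ge H\mu\Delta/(8C_2\epsilon^2)$.

The schedule has period $2H\le T$. Insert $T-2H$ iterations with $\mathcal C^t=\{0\}$ at the start of each period. They only compute the next server value early, so the agents' trajectories are unchanged and the bound (4.15) still applies. We obtain a period-$T$ EC schedule along which the residual exceeds $\epsilon$ for

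$$\frac{Tn}2\ge\frac{T\mu M\Delta}{128\,C_2\,\epsilon^2}$$

iterations. Since $\mu M\ge1$, this proves the lower bound in (2.3) and completes the proof of Theorem 2.1. ∎

### 4.5. Proof of Theorem 3.1

Here $\rho=1$ and $L<1/2$, and constants may depend on $L$. Write $s=(u,v,w)$, put $\kappa=L/\sqrt2$, and take

$$\ell(u,v,w)=\kappa\big(v(u-1)+w(u+1)\big).$$

Its gradient is $L$-Lipschitz, and $\kappa^2<1/8$. Since $\partial_w\ell-\partial_v\ell=2\kappa$, we have $\|\nabla\ell\|\ge\sqrt2\kappa$ everywhere. We first describe a run without constraints.

Let $0<\delta\le\kappa/4$. As in Section 4.1, an update of index $0$ multiplies $\|x-s\|$ by at most $L/(1-L)<1$. Choose $n_0\ge1$ with $3(L/(1-L))^{n_0}\le\kappa/16$. A *move* is one block update followed by $n_0$ updates of index $0$.

As long as each block update changes $s$ by at most $2\delta$, every move begins with $\|x-s\|\le\kappa\delta/16$. Its block update is then $s_k\leftarrow s_k-\partial_k\ell(s)$, up to an error of at most $\kappa\delta/8$.

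Put $d=-(v+w)$, and start at $s^0=(0,-\delta,0)$. Suppose that $d\in[\delta/4,\delta]$ and $u\in[-1,0]$. A *leg* consists of the following moves.

1. Move $u$ repeatedly until $q:=d+\kappa(u-1)\ge-3\delta/4$. Initially $q\le-3\delta$. Each move raises $u$ by an amount in $[\kappa\delta/8,9\kappa\delta/8]$, and so raises $q$ by at most $\delta/4$. Hence we stop with $q\in[-3\delta/4,-\delta/2]$ and $u\in[\frac12,1]$.
2. Move $v$ once. The new value of $d$ is within $\delta/8$ of $q$, so it lies in $[-\delta,-\delta/4]$.

The next leg is the mirror image: it decreases $u$ and ends with a move of $w$. The two kinds of leg then alternate. All block updates have size at most $2\delta$, and a leg has at most $17/(\kappa\delta)$ moves.

Define $\delta$ by $17(n_0+1)/(\kappa\delta)=\lfloor T/3\rfloor$. Then $\delta=O(1/T)$, and $\delta\le\kappa/4$ for $T\ge T_0$. Pad each leg to exactly $\lfloor T/3\rfloor$ iterations with further updates of index $0$. Run $n$ legs, and afterwards update all indices in every iteration. Any $T$ consecutive iterations contain two complete consecutive legs or a full update, so this is a period-$T$ EC schedule.

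Now impose $|u|\le2$ and $|v|,|w|\le(2n+1)\delta+1$. During the $n$ legs no projection is active, either in the algorithm or in the residual. So the residual is at least $\sqrt2\kappa$, while $\ell(s^0)-\min_X\ell=O(1+n/T)$.

After dilation by $\epsilon/\kappa$, the residual exceeds $\epsilon$ and the gap is $O(\epsilon^2(1+n/T))$. If $\epsilon^2\le c'\Delta$ with $c'$ small enough, we may take $n$ of order $T\Delta/\epsilon^2$ and keep the gap at most $\Delta$. The $n$ legs then last for a number of iterations of order $T^2\Delta/\epsilon^2$. ∎
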